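# A Dichotomy for Stability and Approximability in Participatory Budgeting with Resource Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In participatory budgeting with resource pooling, agents with quasi-linear utilities and individual budgets jointly fund indivisible projects. We ask which valuations guarantee an outcome from which no group wishes to secede. Among classes closed under rescaling values, renaming projects and adding irrelevant projects, there is a unique largest such class: the *chain valuations*, which reward progress along a priority list. For these we compute a strong core outcome and supporting Lindahl prices in polynomial time. Three agents sharing any other valuation pattern can have an empty core.

The same boundary governs welfare maximization subject to weak participation. Chain valuations admit an $n$-approximation for $n$ agents, whereas any other pattern rules out every polynomial-time computable ratio unless P = NP. The linear ratio is essentially optimal: if Densest $k$-Subgraph is hard for every constant gap, there is no $n^{1-\varepsilon}$-approximation, even for single-minded agents who demand two projects each.

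## 1 Introduction

Aziz, Gujar, Padala, Suzuki and Vollen [1] introduced a model of *participatory budgeting* (PB) in which the money belongs to the participants. Neighbouring towns, for instance, may fund projects together, with each town keeping whatever it does not spend. Their central axiom, *weak participation*, says that nobody pays more than the outcome is worth to her. They show that welfare maximization under this axiom is inapproximable for additive valuations, but tractable for symmetric and for laminar single-minded valuations.

Participants who own the money can also leave in groups. Two towns may each profit from an agreement and still do better by forming a pool of their own. This raises the question we study:

> For which valuations is there always an outcome that no group wants to leave, whatever the costs and budgets?

The answer is short. An agent has a *chain valuation* if her wishes come in stages, each of which is useful only once the earlier stages are complete. A town may want a road, then a bridge that the road leads to, then a depot across the bridge. Single-minded agents have one stage. Chain valuations guarantee stability, and no other valuation pattern does.

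**Contributions.** In Section 3, we define the core and state our main theorem. It classifies all *domains*, the classes generated by fixed valuation patterns under rescaling and placement on arbitrary projects.

In Section 4, we show that any one non-chain pattern can empty the core. It also makes welfare maximization subject to weak participation inapproximable, unless P = NP. The inapproximability found in [1] is therefore not particular to additive valuations.

In Section 5, we compute a strong core outcome with Lindahl prices for all chain valuations. Such an outcome is individually rational and Pareto optimal.

In Section 6, we give a linear-factor approximation for chain valuations. This answers the question in [1] of whether general single-minded valuations admit a bounded approximation. We prove a nearly matching lower bound, assuming constant-gap hardness of Densest $k$-Subgraph (D$k$S). Table 1 summarizes the results.

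| Domain (finitely many patterns) | Core | Welfare maximization subject to weak participation |
|---|---|---|
| Every pattern involves one project | Non-empty; polynomial time | FPTAS |
| All chains, some involving two or more projects | Non-empty; polynomial time | $O(n/\log n)$-approximation; no $n^{1-\varepsilon}$-approximation† |
| Some pattern is not a chain | Can be empty for $n=3$ | Inapproximable\* |

*Table 1: Summary of results. \*Assuming P ≠ NP. †Assuming the DkS hypothesis of Section 6.2.*

## 2 Related Work

**Resource Pooling and Participatory Budgeting.** The closest work is [1]. We take from it the model, the excess payment function, and the device of a very valuable project that must be financed from excess payments. Damle et al. [9] study non-cooperative contributions by budgeted agents. In models where unspent money has no value, Skowron [21] studies the core up to one project, Kroer and Peters [14] compute Lindahl equilibria for divisible projects, and Brandt et al. [5] study Leontief preferences, a divisible relative of chain valuations.

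**Cores of Public Good Economies.** We use Foley's notion of the core [11]. It is known to be non-empty for one public good [6, 10] and for ordinally convex games [12]. Without budgets, complementarity leads to convex games with transferable utility [22]. Our algorithm adapts Shapley's marginal vectors [20] to hard budgets. Our characterization is in the spirit of the maximal domain theorem of Gul and Stacchetti [13] for private goods. As set functions, normalized chain valuations are Shafer's consonant belief functions [19].

**Dichotomies and Hardness.** Classifying problems by their permitted patterns comes from constraint satisfaction, where supermodularity is a familiar source of tractability [7, 8]. The set-union knapsack problem (SUKP) contains Densest $k$-Subhypergraph, which is hard within some polynomial factor under a cryptographic assumption [2]. Manurangsi [17] obtains near-linear hardness for related biclique problems from the Small Set Expansion Hypothesis. Our gap amplification follows that product approach and Zuckerman's derandomization for Max Clique [23].

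## 3 Preliminaries

### 3.1 Model

An instance has agents $N=[n]$ and projects $M=[m]$. Project $j$ has cost $C_j\ge0$, and $C(W)=\sum_{j\in W}C_j$. Agent $i$ has a budget $b_i\ge0$ and a monotone valuation $v_i$ on subsets of $M$, with $v_i(\emptyset)=0$. All numbers are rational. Since projects may be complements, we do not assume that a project's stand-alone value covers its cost. We write $z^+=\max(z,0)$, and $\mathbf 1[\cdot]$ for an indicator.

An *outcome for* $S\subseteq N$ consists of a set $W\subseteq M$ and payments $x_i\in[0,b_i]$ for $i\in S$, with $\sum_{i\in S}x_i\ge C(W)$. Agent $i$ obtains utility $u_i=v_i(W)-x_i$. An *outcome* is an outcome for $N$.

### 3.2 Desirable Axioms

**Participation and Efficiency.** An outcome satisfies *weak participation* (WP) if all utilities are non-negative. By [1, Lemma 1], $W$ is the project set of some WP outcome exactly when its *excess payment*
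$$\mathrm{PE}(W)=\sum_{i\in N}\min(b_i,v_i(W))-C(W)$$
is non-negative. We then call $W$ *fundable*. Its social welfare is
$$\mathrm{SW}(W)=\sum_{i\in N}v_i(W)-C(W)=\mathrm{PE}(W)+\sum_{i\in N}(v_i(W)-b_i)^+. \tag{1}$$

As in [1], MaxPE is the problem of maximizing PE, and UWO-WP is that of maximizing SW over fundable sets. An *$f$-approximation* returns a fundable $W$ such that $f\cdot\mathrm{SW}(W)$ is at least the optimum.

**Stability.** WP compares an outcome with receiving nothing. In the same way, a seceding group counts only the projects that it funds itself.

**Definition 1 (Core).** A non-empty set $S\subseteq N$ *blocks* an outcome if some outcome for $S$ makes every member strictly better off. It *weakly blocks* if some outcome for $S$ makes every member weakly, and one member strictly, better off. The *core* consists of the unblocked outcomes. The *strong core* consists of those that are not weakly blocked.

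**Definition 2 (Lindahl Outcome).** An outcome $(W,x)$ is *Lindahl* if there are prices $p_{ij}\ge0$ with $\sum_ip_{ij}=C_j$ for all $j$, such that the following holds for each $i$. Writing $p_i(T)=\sum_{j\in T}p_{ij}$, we have $x_i=p_i(W)$, and $W$ maximizes $v_i(T)-p_i(T)$ subject to $p_i(T)\le b_i$.

Lindahl outcomes lie in the core. If $S$ blocked with $(T,y)$, then $y_i<p_i(T)$ for each $i\in S$, so the payments would not cover $C(T)$.

### 3.3 Valuation Domains

**Definition 3 (Chain Valuation).** A valuation $v$ is a *chain* if there are *stages* $\emptyset\ne D^1\subsetneq\dots\subsetneq D^L$ and numbers $z^1,\dots,z^L>0$ with
$$v(W)=\sum_{\ell=1}^L z^\ell\,\mathbf 1[D^\ell\subseteq W].$$
Algorithms receive a chain as this list. We put $D^0=\emptyset$.

**Example 1.** A road, a bridge and a depot cost 4, 5 and 3.

| Town | Budget | First stage | Second stage |
|---|---|---|---|
| A | 5 | road: 6 | road and bridge: 3 more |
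| B | 3 | bridge: 2 | bridge and depot: 5 more |
| C | 2 | road and bridge: 8 | none |

The algorithm of Section 5 funds the road and the bridge with payments $(5,2,2)$. The utilities are $(4,0,6)$.

**Definition 4 (Domain).** A *pattern* of arity $r\ge1$ is a valuation $g$ on $[r]$ that depends on all $r$ coordinates. A *domain* $\Gamma$ is a non-empty finite set of patterns. In a *$\Gamma$-instance*, every valuation has the form $v_i(W)=\lambda_i\,g_i(\sigma_i^{-1}(W))$, where $g_i\in\Gamma$, $\lambda_i>0$, and $\sigma_i$ maps the coordinates of $g_i$ injectively into $M$. Costs and budgets are arbitrary.

**Theorem 1.** *For every domain $\Gamma$, the following are equivalent.*

1. *Every pattern in $\Gamma$ is a chain.*
2. *Every $\Gamma$-instance has a non-empty core.*
3. *Every $\Gamma$-instance has a non-empty strong core.*
4. *Every $\Gamma$-instance has a Lindahl outcome.*

*If P ≠ NP, they are also equivalent to each of the following.*

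5. *MaxPE is solvable in polynomial time on $\Gamma$-instances.*
6. *For some polynomial-time computable $f(n,m)$, UWO-WP has a polynomial-time $f$-approximation on $\Gamma$-instances.*

If (1) fails, Theorems 2 and 3 show that the other statements fail. If (1) holds, they follow from Lemma 2 and Theorems 4 and 5. The negative results use a single pattern, and the positive results cover all chains. The classification therefore extends to infinite sets of patterns.

We will use two basic lemmas.

**Lemma 1.** *(a) If $v$ is a chain and $\varphi$ is non-decreasing with $\varphi(0)=0$, then $\varphi(v(W))=\sum_\ell a^\ell\,\mathbf 1[D^\ell\subseteq W]$ for some $a^\ell\ge0$.*

*(b) If $v$ is not a chain, there are a set $F$ and distinct $j,j'\notin F$ with $v(F+j)\ge v(F+j')>v(F)$.*

*Proof.* For (a), take $a^\ell=\varphi(v(D^\ell))-\varphi(v(D^{\ell-1}))$.

For (b), suppose that for every positive value $\theta$ of $v$, the family $\{W:v(W)\ge\theta\}$ is closed under intersection. Each such family then consists of all supersets of one non-empty set. These sets are nested, so $v$ is a chain, a contradiction.

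Hence there are $A,B,\theta$ with $v(A),v(B)\ge\theta>v(A\cap B)$. Let $F\supseteq A\cap B$ be inclusion-maximal with $v(F)<\theta$. By monotonicity there are $j\in A\setminus F$ and $j'\in B\setminus F$, and they are distinct because $A\cap B\subseteq F$. Maximality gives $v(F+j),v(F+j')\ge\theta$. Exchange their names if necessary. ∎

The second lemma is the classical selection problem.

**Lemma 2 (Rhys [18], Balinski [4]).** *Let $\Psi(W)=\sum_h a_h\mathbf 1[D_h\subseteq W]-C(W)$ with all $a_h\ge0$. Then $\Psi$ is supermodular. For any $D\subseteq M$, its maximizers among the supersets of $D$ are closed under union, and the largest can be found by a minimum cut computation.*

By Lemma 1(a), PE has this form whenever all valuations are chains.

## 4 Instability and Inapproximability of Non-chain Valuations

Fix a non-chain pattern $g$ of arity $r$, and take $F,j,j'$ from Lemma 1(b). Call a project *free* if it costs 0, and *unaffordable* if it costs more than all budgets together.

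To *place an agent on* a pair of projects $(a,a')$, map $j$ to $a$ and $j'$ to $a'$. Map $F$ to new free projects, and the remaining coordinates to new unaffordable projects. For this agent, either $a$ or $a'$ alone is an improvement.

### 4.1 Empty Cores

**Theorem 2.** *For every non-chain pattern $g$, some $\{g\}$-instance with three agents and identical budgets has an empty core.*

*Proof.* Scale $g$ so that $g(F+j')-g(F)>3$. Take projects $a_1,a_2,a_3$ of cost 5. Agent $i$ has budget 3 and is placed on $(a_i,a_{i+1})$, with indices modulo 3.

Suppose $(W,x)$ is in the core. Adding free projects keeps it there, so assume that $W$ contains them all. At most one $a_i$ is funded. If none is, agents 1 and 2 block by splitting the cost of $a_2$ equally. By symmetry, we may therefore assume $a_1\in W$.

Agent 2 can obtain her current value for free, so $x_2=0$. Hence $x_1+x_3\ge5$, and in particular $x_3\ge2$. Agent 2 would strictly gain by paying 3 towards either $a_2$ or $a_3$.

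If $x_3>2$ or $g(F+j)>g(F+j')$, agent 3 strictly gains by paying the remaining 2 for $a_3$. Otherwise $x_1=3$ and $g(F+j)=g(F+j')$, so agent 1 strictly gains by paying the remaining 2 for $a_2$. In both cases the outcome is blocked. ∎

### 4.2 Inapproximability of UWO-WP

**Theorem 3.** *Let $g$ be a non-chain pattern and let $f(n,m)\ge1$ be polynomial-time computable. On $\{g\}$-instances, MaxPE is NP-hard, and UWO-WP has no polynomial-time $f$-approximation unless P = NP. Both statements hold even with identical budgets.*

*Proof.* We reduce from Vertex Cover, with graph $(V,E)$ and bound $\kappa\le|E|$. Scale $g$ so that $g(F+j')-g(F)=1$, and let $\beta=g(F+j')\ge1$. All budgets equal $\beta$. Each vertex is a project of cost 1. For each edge, place an agent on its endpoints.

Sets containing an unaffordable project have negative PE, so we ignore them. If $W\cap V$ leaves $c$ edges uncovered, then
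$$\mathrm{PE}(W)\le\beta|E|-c-|W\cap V|,$$
with equality when all free projects are funded. The minimum of $c+|W\cap V|$ is the vertex cover number, since each uncovered edge can be covered by one more vertex. Thus MaxPE is NP-hard.

Following [1, Theorem 1], add a project $p$ of cost $\beta(|E|+1)-\kappa$ and an agent who wants it. To build her valuation, take a minimal set $A$ with $g(A)>0$. Map one element of $A$ to $p$, the rest of $A$ to free projects, and the other coordinates to unaffordable projects. Without $p$ her value is 0. Scale it so that with $p$ and the free projects it equals
$$H=\beta+f(n,m)Z+1,\qquad\text{where } Z=|E|\,g([r]).$$
Here $n$ and $m$ refer to the final instance.

The largest PE of a set containing $p$ and no unaffordable project is $\kappa$ minus the vertex cover number. So $p$ lies in a fundable set exactly when there is a vertex cover of size at most $\kappa$. In that case, (1) shows that the optimum is at least $H-\beta>fZ$. Fundable sets without $p$ have welfare at most $Z$. An $f$-approximation therefore selects $p$ exactly on the yes-instances. ∎

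## 5 An Algorithm for Chain Valuations

**Theorem 4.** *If all agents have chain valuations, Algorithm 1 computes in polynomial time an outcome that is Lindahl and lies in the strong core. The supporting prices can also be computed in polynomial time.*

The agents arrive one at a time. Each finds the best utility $\tau_i$ that she can afford, given the pledges made before her. She then pledges, for every set of projects, as much of her value above $\tau_i$ as her budget allows. The quantity $-\Phi_i(T)$ is the part of the cost of $T$ that is still unpledged.

> **Algorithm 1: Sequential Pledging**
>
> 1. Set $\Phi_0(T)=-C(T)$.
> 2. For $i=1,\dots,n$:
>    - Let $T_i$ maximize $v_i(T)+\Phi_{i-1}(T)$ subject to $-\Phi_{i-1}(T)\le b_i$. Let $\tau_i$ be the maximum value.
>    - Define $w_i(T)=\min\big(b_i,(v_i(T)-\tau_i)^+\big)$ and $\Phi_i=\Phi_{i-1}+w_i$.
> 3. Return the largest maximizer $W$ of $\Phi_n$, with payments $x_i=w_i(W)$.

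We first show that no set ever attracts pledges exceeding its cost.

**Lemma 3.** *For each $i\in N$, we have $\tau_i\ge0$, $\Phi_i\le0$ everywhere, $\Phi_i(\emptyset)=\Phi_i(T_i)=0$, and $v_i(T_i)\ge\tau_i$.*

*Proof.* We use induction, starting from $\Phi_0\le0=\Phi_0(\emptyset)$. The empty set is a candidate for $T_i$. Hence $\tau_i\ge0$, and so $\Phi_i(\emptyset)=0$.

Fix $T$ and let $d=-\Phi_{i-1}(T)\ge0$. If $d>b_i$, then $w_i(T)<d$. Otherwise $T$ is a candidate, so $v_i(T)-\tau_i\le d$ and again $w_i(T)\le d$. Thus $\Phi_i(T)\le0$. For $T=T_i$ we have $v_i(T_i)-\tau_i=d\in[0,b_i]$, so $w_i(T_i)=d$. ∎

*Proof of Theorem 4.* By scaling, assume that all input numbers are integers.

**Running time.** By Lemmas 1(a) and 3, we can write $w_i(T)=\sum_\ell a_i^\ell\,\mathbf 1[D_i^\ell\subseteq T]$ with $a_i^\ell\ge0$. So Lemma 2 applies to every $\Phi_i$.

To find $T_i$, maximize $\Phi_{i-1}$ over the supersets of $D_i^\ell$ for each $\ell\ge0$, and take the best result that meets the budget constraint. This is correct because, if an optimal set completes exactly $\ell$ stages, the $\ell$-th result is at least as good in both $v_i$ and $\Phi_{i-1}$. All $\tau_i$ and $a_i^\ell$ are integers in $[0,v_i(M)]$, so the running time is polynomial.

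**Feasibility.** The maximum of $\Phi_n$ is 0, so the payments sum to $C(W)$. They lie within the budgets by definition.

Since $0\ge\Phi_n(T_i)\ge\Phi_i(T_i)=0$, each $T_i$ maximizes $\Phi_n$. Thus $T_i\subseteq W$ and $v_i(W)\ge\tau_i$. Consequently,
$$u_i=\max(\tau_i,\;v_i(W)-b_i).$$
Every $T$ satisfies $v_i(T)-w_i(T)\le\max(\tau_i,v_i(T)-b_i)$. Therefore
$$v_i(T)-w_i(T)\le u_i\quad\text{whenever } v_i(T)\le v_i(W). \tag{2}$$

**Strong core.** Suppose an outcome $(T,y)$ for $S$ gives each member $i$ utility at least $u_i$. Since $u_i\ge\tau_i$, we have $y_i\le w_i(T)$. Hence
$$0\ge\Phi_n(T)\ge\sum_{i\in S}w_i(T)-C(T)\ge\sum_{i\in S}y_i-C(T)\ge0.$$
Equality holds throughout. So $T\subseteq W$, and $y_i=w_i(T)$ for all $i\in S$. By (2), no member strictly gains.

**Prices.** Let $\eta=1/(1+\sum_iL_i)$, where $L_i$ is the number of stages of agent $i$. Put
$$\hat a_i^\ell=a_i^\ell+\eta\,\mathbf 1[D_i^\ell\not\subseteq W].$$
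If $T\not\subseteq W$, then $\Phi_n(T)\le-1$ by integrality and the choice of $W$. If $T\subseteq W$, then no stage contained in $T$ has an increased coefficient. In both cases,
$$\sum_{(i,\ell):\,D_i^\ell\subseteq T}\hat a_i^\ell\le C(T).$$

This is Hall's condition for distributing each amount $\hat a_i^\ell$ over the projects in $D_i^\ell$, with project $j$ receiving at most $C_j$. Find such a distribution by maximum flow, and let $p_{ij}$ be the total that agent $i$ sends to $j$. Then raise prices arbitrarily until $\sum_ip_{ij}=C_j$ for every $j$.

Now $p_i(T)\ge w_i(T)$ for all $T$. Since $\sum_ip_i(W)=C(W)=\sum_iw_i(W)$, it follows that $p_i(W)=x_i$.

Consider any $T$ with $p_i(T)\le b_i$. If $v_i(T)\le v_i(W)$, then (2) gives $v_i(T)-p_i(T)\le u_i$. Otherwise $T$ contains a stage of agent $i$ that $W$ does not contain, so $w_i(T)<p_i(T)\le b_i$. Then $w_i(T)=(v_i(T)-\tau_i)^+$, and hence $v_i(T)-p_i(T)<\tau_i\le u_i$. ∎

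The same pledges show that Theorem 2 needs three non-chain agents, however many chain agents are present.

**Proposition 1.** *If agents $1,\dots,n-2$ have chain valuations, the core is non-empty, whatever the valuations of the last two agents.*

*Proof.* Run the loop of Algorithm 1 for the first $n-2$ agents. Let $d=-\Phi_{n-2}$, and let $W_0$ be its largest zero. The function $d$ is non-negative and submodular, hence subadditive. Define $T_i$ and $\tau_i$ for both $i=n-1$ and $i=n$ using $\Phi_{n-2}$.

Consider sets $W\supseteq W_0$ with payments $x_{n-1},x_n$ that lie within budget, sum to at least $d(W)$, and leave these two agents utilities of at least $\tau_{n-1}$ and $\tau_n$. One such choice is $W_0\cup T_{n-1}\cup T_n$ with $x_i=d(T_i)$. Take a choice maximizing $u_{n-1}+u_n$, and charge every other agent $w_i(W)$. This is an outcome with $u_i\ge\tau_i$ for all $i$.

Suppose $S$ blocks with $(T,y)$. Each member $i\le n-2$ pays at most $w_i(T)$. If $S$ contains both $n-1$ and $n$, then $y_{n-1}+y_n\ge d(T)\ge d(T\cup W_0)$, contradicting maximality. Otherwise, the last member $i$ of $S$ pays at least the unpledged cost of $T$ used in defining $\tau_i$. Her utility is then at most $\tau_i$, again a contradiction. ∎

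For single-minded agents, stability also gives an economic meaning to the MaxPE sets that serve as a technical tool in [1].

**Proposition 2.** *If all agents are single-minded, every strong core outcome funds a set that maximizes PE.*

*Proof.* Let $(W,x)$ be in the strong core. Let $N_T$ be the set of agents whose demand is contained in $T$, and let $\mu_i=\min(b_i,v_i(M))$. By WP, $x_i\le\mu_i$ for all $i$, and $x_i=0$ outside $N_W$. Put $y_i=x_i$ on $N_W$ and $y_i=\mu_i$ elsewhere.

If $\sum_{i\in N_T}y_i>C(T)$, then $N_T$ weakly blocks by funding $T$ with one of these payments slightly reduced. So for every $T$,
$$\mathrm{PE}(T)\le\sum_{i\in N_T}(\mu_i-y_i)\le\sum_{i\in N_W}(\mu_i-x_i)\le\mathrm{PE}(W).\qquad∎$$

**Remark 1.** The symmetric valuations of [1] are not closed under adding irrelevant projects, but they too reduce to chains. Order the projects by cost, and let each agent count only the longest funded prefix. Any coalition can replace its set by the prefix of the same size at no extra cost. Theorem 4 therefore yields a strong core outcome for symmetric instances as well.

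## 6 Approximability of UWO-WP for Chain Valuations

### 6.1 A Linear Approximation

**Theorem 5.** *For chain valuations with at most $L$ stages and any integer $s\ge1$, UWO-WP has an $\lceil n/s\rceil$-approximation running in time $(L+1)^s$ times a polynomial. In particular, polynomial time suffices for ratio $n$ in general, and for ratio $O(n/\log n)$ when $L$ is bounded.*

*Proof.* Partition $N$ into $q=\lceil n/s\rceil$ groups of size at most $s$. For each group $G$ and each choice of indices $(\ell_i)_{i\in G}$, use Lemma 2 to maximize PE over the supersets of $\bigcup_{i\in G}D_i^{\ell_i}$. Return the fundable result of highest welfare.

Let $W^*$ be optimal, and put $h_i=(v_i(W^*)-b_i)^+$. Some group $G$ has $\sum_{i\in G}h_i\ge\frac1q\sum_{i\in N}h_i$. Consider the result $W$ for this group and the stages that its members reach in $W^*$. Then $\mathrm{PE}(W)\ge\mathrm{PE}(W^*)\ge0$, so $W$ is fundable. By (1),
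$$\mathrm{SW}(W)\ge\mathrm{PE}(W^*)+\sum_{i\in G}h_i\ge\mathrm{SW}(W^*)/q.\qquad∎$$

**Remark 2.** If every pattern has arity one, PE and SW are additive, with coefficients $\pi_j\le s_j$ respectively. We may fund every project with $\pi_j\ge0$. Choosing among the others is a knapsack problem with weights $-\pi_j$, profits $s_j$ and capacity $\sum_j\pi_j^+$. This gives the FPTAS in Table 1, a special case of [1, Theorem 4].

**Remark 3.** For additive valuations, imposing WP destroys approximability [1]. For single-minded valuations the effect is reversed: *without* WP, welfare is inapproximable unless P = NP. Given a graph and $k\ge3$, let each vertex cost $c=(\binom k2-\frac12)/k$. Let each edge be an agent with value 1 for its pair of endpoints, and let the budgets sum to $kc$. Some set within the total budget has positive welfare exactly when the graph has a $k$-clique.

### 6.2 A Nearly Matching Lower Bound

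Let $\mathrm{opt}_k(G)$ be the largest number of edges spanned by $k$ vertices of $G$.

**D$k$S hypothesis.** For no constant $\rho$ is there a polynomial-time algorithm that, given $(G,k,t)$, distinguishes $\mathrm{opt}_k(G)\ge t$ from $\mathrm{opt}_k(G)<t/\rho$.

Manurangsi [16, Theorem 1] proves this, even with $t=\binom k2$ and a gap growing with $G$, under the Almost-Exponential Time Hypothesis. That hypothesis says that for no $\gamma>0$ can 3SAT on $\nu$ variables be solved in time $O(2^{\nu^{1-\gamma}})$.

**Theorem 6.** *Assume the D$k$S hypothesis. For every chain pattern $g$ of arity at least two and every $\varepsilon>0$, UWO-WP has no polynomial-time $n^{1-\varepsilon}$-approximation on $\{g\}$-instances. This holds even if each project is relevant to at most three agents.*

By contrast, SUKP has a constant-factor approximation when each element lies in at most three items [3].

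The proof uses the following lemma, which turns a constant gap into a nearly linear one. We prove it in Appendix A.

**Lemma 4.** *For every $\varepsilon\in(0,1)$ there are an integer $K\ge1$ and a polynomial-time algorithm with the following property. Given a sufficiently large set $V$ and $1\le k\le|V|$, it outputs an integer $X\ge|V|^{2/\varepsilon}$ and a list $\mathcal R$ of at most $X^{1+\varepsilon}$ subsets of $V$ such that:*

*(a) every $U\subseteq V$ with $|U|\le k$ is disjoint from at least $X$ members of $\mathcal R$;*

*(b) every $U\subseteq V$ with $|U|\ge Kk$ is disjoint from at most $X^\varepsilon$ members of $\mathcal R$.*

*Proof of Theorem 6.* It suffices to rule out ratio $n^{1-4\varepsilon}$ for each $\varepsilon\in(0,1/4)$. Take $K$ from Lemma 4. Consider a gap instance $(G,k,t)$ with $\rho=2K^2$, where $G=(V,E)$. We may assume that $V$ is large, $k\ge2$ and $1\le t\le|E|$.

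In a no-instance, every vertex set spanning at least $t$ edges has at least $Kk$ vertices. Otherwise, after padding such a set to size $k$ if necessary, a random $k$-subset would span at least $t\,k(k-1)/(Kk)^2\ge t/(2K^2)$ edges in expectation.

**A set-union knapsack instance.** For $R\in\mathcal R$, let $E_R$ be the set of edges meeting $R$. Put $B=|E|-t$. Say that a sublist $J$ of $\mathcal R$ *fits* if $|\bigcup_{R\in J}E_R|\le B$. Equivalently, some vertex set spanning at least $t$ edges is disjoint from all members of $J$.

Let $J^*$ be a largest sublist that fits. By Lemma 4,
$$|J^*|\ge X\text{ in a yes-instance},\qquad |J^*|\le X^\varepsilon\text{ in a no-instance}. \tag{3}$$

**Projects.** Build a digraph with nodes $p_R$, $p_{R,e}$, $p'_{R,e}$ and $e$, for $R\in\mathcal R$ and $e\in E$. It has:

- for each $R$, a path that starts at $p_R$ and passes through all the nodes $p_{R,e}$;
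- for each $e$, a path that passes through all the nodes $p'_{R,e}$ and ends at $e$;
- an arc $p_{R,e}\to p'_{R,e}$ whenever $e\in E_R$.

Then $p_R$ reaches $e$ exactly when $e\in E_R$. Every node meets at most three arcs, and each $p_R$ meets one. The nodes are projects. Initially each $e\in E$ costs 1, and the other nodes cost 0.

**Agents.** Choose a coordinate $j$ in the first stage of $g$, and any other coordinate $j'$. When all remaining coordinates are present, $g$ equals
$$\beta\,\mathbf 1[j\text{ present}]+\gamma\,\mathbf 1[j\text{ and }j'\text{ present}]$$
for some $\beta\ge0$ and $\gamma>0$. Here $\gamma>0$ because the last stage contains every coordinate. Scale $g$ so that $\gamma=B+1$.

We create three kinds of agents. Any coordinate not mentioned is mapped to a new free project.

- For each arc $a\to a'$, an agent with budget $\beta+\gamma$ maps $j$ to $a$ and $j'$ to $a'$. We also add $\beta+\gamma$ to the cost of $a$.
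- One agent has budget $B$ and uses only free projects. Her valuation is rescaled to have maximum $B+1$.
- For each $R$, an agent with budget 0 maps $j$ to $p_R$. Her valuation is also rescaled to have maximum $B+1$.

Each project is relevant to at most three agents. Since $|E|\le X^\varepsilon$, we have
$$n\le1+|\mathcal R|+3|\mathcal R||E|\le5X^{1+2\varepsilon}.$$

**Analysis.** Suppose first that the auxiliary free projects are funded. An arc agent and the cost added for her then contribute $-\gamma$ to $\mathrm{PE}(W)$ if her arc leaves $W$, and 0 otherwise. Omitting free projects cannot increase PE. Hence every $W$ satisfies
$$\mathrm{PE}(W)\le B-|W\cap E|-(B+1)\cdot\#\{\text{arcs leaving }W\},$$
with equality if the auxiliary free projects are funded.

A fundable set $W$ thus has no leaving arc and contains at most $B$ members of $E$. So $\{R:p_R\in W\}$ fits. Conversely, if $J$ fits, the nodes reachable from $\{p_R:R\in J\}$ together with the auxiliary free projects form a fundable set.

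By (1), the optimal welfare therefore lies between $(B+1)|J^*|$ and $(B+1)(|J^*|+1)$. By (3), the two cases are separated by a factor of $X^{1-\varepsilon}/2$. For large $X$, this exceeds
$$5X^{1-2\varepsilon}\ge n^{1-4\varepsilon}.$$
An $n^{1-4\varepsilon}$-approximation would thus distinguish the cases. ∎

The gap (3) also gives a lower bound for SUKP, where choosing the best single item achieves a linear ratio.

**Corollary 1.** *Under the D$k$S hypothesis, SUKP with $P$ items has no polynomial-time $P^{1-\varepsilon}$-approximation for any $\varepsilon>0$, even with unit values and weights.*

## 7 Conclusion

Among the domains of Definition 4, one condition determines whether the core is always non-empty and whether Lindahl prices always exist. Assuming P ≠ NP, it also determines whether welfare subject to weak participation can be approximated at all. The common reason is that a chain remains supermodular when it is truncated by a budget, while every other pattern contains two projects that a budget turns into substitutes.

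Our domains allow an agent to care about any choice of projects. The laminar FPTAS of [1] shows that restricting how the agents' interests overlap can improve the guarantees considerably. Classifying such restrictions remains open.

## A Proof of Lemma 4

We use two published constructions.

**Linear-degree strong extractors [23].** For every $\eta\in(0,1)$ there is an integer $c_\eta\ge1$ with the following property. For all large $\ell$, there is a polynomial-time computable map $\mathrm{Ext}:\{0,1\}^\ell\times[D]\to\{0,1\}^\mu$ with $D\le c_\eta\ell$ and $\mu\ge\eta\ell/2$. Whenever $\xi$ is uniform on a set of at least $2^{\eta\ell}$ strings and $y$ is independently uniform on $[D]$, the pair $(y,\mathrm{Ext}(\xi,y))$ is within total variation distance $1/4$ of uniform. Discarding output bits preserves this guarantee.

**Hitting sets for rectangles [15].** There is an absolute constant $c\ge1$ with the following property. Given a finite set $\Omega$, an integer $D$ and $\theta\in(0,1/2]$, one can construct a set $\mathcal S\subseteq\Omega^D$ of size at most $(|\Omega|D/\theta)^c$ that meets every product set of density at least $\theta$. The construction takes time polynomial in $|\Omega|D/\theta$.

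*Proof.* Choose $\eta\le\varepsilon/(2c+1)$ with $1/\eta$ a positive integer. Put $\delta=\eta/(2c_\eta)$ and $K=\lceil8/\delta\rceil$.

**A constant gap.** Let $q$ be the least power of two with $q\ge|V|/\delta$, and identify $V$ with a subset of $\mathbb F_q$. Fix $A\subseteq\mathbb F_q$ of size $\lfloor\delta q/k\rfloor\ge1$. For $\omega\in\Omega=\mathbb F_q^2$, define
$$R_\omega=\{v\in V:\omega_1v+\omega_2\in A\}.$$
For uniform $\omega$, the events $v\in R_\omega$ are pairwise independent. Each has probability $\pi=|A|/q\in[\delta/(2k),\delta/k]$.

Let $\Omega_U=\{\omega:R_\omega\cap U=\emptyset\}$. If $|U|\le k$, the union bound shows that $\Omega_U$ has density at least $1-\delta$. If $|U|\ge Kk$, Chebyshev's inequality shows that its density is at most $1/(\pi|U|)\le1/4$.

**Amplification.** Put $X=q^{4/\eta}$ and $\ell=\log_2X$. Then $X\ge|V|^{2/\varepsilon}$, and $X$ is polynomial in $|V|$. Since $2^{\eta\ell/2}=q^2$, we may regard the extractor's output as an element of $\Omega$.

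Construct $\mathcal S$ for $\theta=X^{-\eta}=q^{-4}$. For large $V$ we have $D\le q^2$, so $|\mathcal S|\le q^{8c}=X^{2c\eta}$. The list $\mathcal R$ consists of the sets
$$R(\xi,s)=\bigcup_{y\in[D]}R_{\mathrm{Ext}(\xi,y)+s_y},\qquad \xi\in\{0,1\}^\ell,\ s\in\mathcal S.$$
It has at most $X^{1+\varepsilon}$ members and is computable in polynomial time. The set $R(\xi,s)$ is disjoint from $U$ exactly when
$$\mathrm{Ext}(\xi,y)+s_y\in\Omega_U\quad\text{for every }y\in[D]. \tag{4}$$

For (a), fix $\xi$. The vectors $s\in\Omega^D$ satisfying (4) form a product set. Since $\delta\le1/2$, its density is at least
$$(1-\delta)^D\ge4^{-\delta D}\ge2^{-\eta\ell}=\theta.$$
So $\mathcal S$ contains such a vector. Each of the $X$ strings $\xi$ therefore contributes a member disjoint from $U$.

For (b), fix $s$. The set $\{(y,\omega):\omega+s_y\in\Omega_U\}$ has density at most $1/4$. Suppose at least $X^\eta$ strings $\xi$ satisfy (4), and draw $\xi$ uniformly from them. Then $(y,\mathrm{Ext}(\xi,y))$ lies in this set with probability 1, contradicting the extractor guarantee. Hence at most $|\mathcal S|X^\eta\le X^{(2c+1)\eta}\le X^\varepsilon$ members are disjoint from $U$. ∎
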